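\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}_{N-1}}

\title{A short proof of the randomized jamming theorem\\
for convex controller-jammer games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ugrinovskii and Langbort gave conditions under which a one-stage game between
a controller and a jammer has a saddle point at which the jammer randomizes.
The jammer has finitely many actions, and the payoff of each is convex in the
control. We prove their theorem in two paragraphs, by following the sign of
one difference of payoffs as a mixing probability runs from 0 to 1. No
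separation theorem, minimax theorem or compactness argument is used. When the
jammer's cost enters the payoff additively, the same conditions are shown to
give an optimal strategy with just two actions. We also give short proofs of
their three companion theorems, which concern coercive payoffs, scalar
controls at points of differentiability, and multistage games with a linear
plant and jointly convex, coercive costs.
\end{abstract}

\section{Introduction and Motivation}\label{sec.intro}

A feedback loop closed over a network is exposed to any adversary who can
influence the delivery of control packets. Such Denial of Service attacks
have been studied as games since the work of Amin, C\'ardenas and
Sastry~\cite{ACS}. In the model of~\cite{GLB} the jammer blocks packets
directly, and its optimal policy is a threshold rule which gives its presence
away. In~\cite{LU12} it chooses among lossy channels instead, and it may then
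be optimal to choose at random.

Ugrinovskii and Langbort~\cite{UL17}, extending~\cite{UL14}, established this
phenomenon for general convex payoffs. Their main result,
\cite[Theorem~2]{UL17} together with \cite[Lemma~1]{UL17}, gives three
conditions under which the one-stage game has a saddle point with a non-pure
jamming strategy. Their proof builds a convex set of payoff vectors, locates
a point on its boundary, invokes the supporting hyperplane theorem, and
checks the signs of the normal vector. Three companion theorems are proved by
other means: a quoted minimax theorem, a case analysis with Taylor
expansions, and an induction with uniform continuity estimates.

The purpose of this paper is to prove the main result with less. We list
mixtures of the jammer's actions so that every control is answered well
enough by some member of the list, and we show that a shortest such list has
one member. The argument uses only the continuity of convex functions and the
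connectedness of intervals. It is given in full in
Sections~\ref{pf.lemma} and~\ref{pf.main}. The companion theorems need little
more, so we prove all four, under the numbers they carry in~\cite{UL17} and
under hypotheses no stronger than those used there.

The ingredients have a long history. Lemma~\ref{lem} below is a case of the
theorem of Fan, Glicksberg and Hoffman~\cite{FGH}, and its statement is not
new. The reduction of many functions to two goes back to Kneser~\cite{Kn}.
The use of connectedness in minimax theory goes back to von
Neumann~\cite{vN} and Wu~\cite{Wu}, and was developed by
Terkelsen~\cite{Te}, Komiya~\cite{Ko} and Kindler~\cite{Ki}, among others.
Our proof of the lemma is a pared-down member of this family, closest to
Komiya's. His proof, designed for Sion's more general theorem, uses two
auxiliary levels, a closedness argument with sequences, a separate induction
lemma and compactness. Here we work with strict sublevel sets at the value of
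the game itself. The sign of one function then does all the bookkeeping, and
the optimal strategy appears without a limit being taken. The other familiar
elementary route, taken by Nikaid\^o~\cite{Ni} and recently by
Calder~\cite{Ca}, minimizes a sum or integral of squared positive parts over
a compact set and differentiates it. Neither step is needed here.

Our contribution is this shortened argument and its application to the game,
together with one addition to the main theorem. For the additive payoff
of~\cite{UL17}, two actions suffice under the conditions of that theorem,
whatever the dimension of the control. In~\cite{UL17} a reduction to two
actions is obtained from an extra assumption that ranks the actions.

Section~\ref{sec.model} recalls the model. The one-stage results are stated
in Section~\ref{sec.static} and the multistage result in
Section~\ref{sec.multi}. Section~\ref{sec.concl} concludes, and the proofs
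are collected in the Appendix (Section~\ref{sec.app}).

\paragraph*{Notation}
$\cS$ is the set of probability vectors in $\R^N$, and a prime denotes
transposition. The support of $p\in\cS$ is $\{a: p_a>0\}$, and $p$ is
\emph{non-pure} if its support has at least two elements. A function on
$\R^m$ is \emph{coercive} if it tends to $+\infty$ as $\|u\|\to\infty$.
Convex functions are real-valued on the whole space, and therefore continuous
\cite[Corollary~10.1.1]{Ro}.

\section{Adversarial Network Control Games}\label{sec.model}

\subsection{The system}

We use the model of~\cite{UL17}. At time $t$ the plant has a state
$x^t\in\R^n$, and the link is in a regime $s^t$ from a finite set $\cF$. Both
players see $(x^t,s^t)$. The controller sends $u^t\in\R^m$, and the jammer
draws an action $a^t\in\cA=\{1,\ldots,N\}$ from a distribution $p^t\in\cS$ of
its choice. Given $s^t=s$, $a^t=a$ and the past, the next regime is $i$ with
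probability $P^t_{si}(a)$. In that regime the packet is delivered ($b^t=1$)
with probability $q^t_i$ and is otherwise lost ($b^t=0$). The plant moves to
\[
x^{t+1}=F_t(x^t,b^tu^t).
\]

\subsection{The payoff}

Over a finite horizon $T$ the controller minimizes, and the jammer maximizes,
the expectation of
\begin{equation}\label{total}
\sum_{t=0}^{T-1}\bigl[\sigma^t(x^t,u^t)-g^t(a^t,s^t)\bigr]
+\sigma^T(x^T)-g^T(s^T).
\end{equation}
The terms $\sigma^t$ measure control performance, and the terms $g^t$ are the
jammer's costs. The terminal cost $g^T$ is included because it appears in the
recursion of \cite[Theorem~4]{UL17}; it may be zero. We refer to this as the
adversarial networked control (ANC) game.

\section{Static ANC games}\label{sec.static}

\subsection{The one-stage game}

Fix an initial pair $(x,s)$ and drop the time index. Action $a$ delivers the
packet with probability $\theta_a=\sum_iP_{si}(a)q_i$. For a payoff
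$\Sigma(x^+,u,a)$, where $x^+$ is the next state, the expected payoff of that
action is
\begin{equation}\label{h}
h_a(u)=\theta_a\,\Sigma(F(x,u),u,a)+(1-\theta_a)\,\Sigma(F(x,0),u,a).
\end{equation}
With $h=(h_1,\ldots,h_N)'$, the strategies $u$ and $p$ yield $p'h(u)$. We
allow a general $\Sigma$, as does \cite[Section~3.6]{UL17}. The basic case
there is the \emph{additive} payoff
\begin{equation}\label{add}
\Sigma(x^+,u,a)=\sigma^0(x,u)+\sigma^1(x^+)-g^0(a,s).
\end{equation}

\begin{assumption}\label{A1}
For every $(x,s)$, the functions $h_1,\ldots,h_N$ are convex on $\R^m$.
\end{assumption}

In~\cite{UL17} the two functions of $u$ averaged in \eqref{h} are assumed
convex, which implies Assumption~\ref{A1}. When they are coercive, so is
$h_a$.

The upper and lower values of the game are $J_1=\inf_u\sup_p p'h(u)$ and
$J_2=\sup_p\inf_u p'h(u)$. A pair $(u^*,p^*)$ is a \emph{saddle point} if
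\begin{equation}\label{saddle}
p'h(u^*)\le (p^*)'h(u^*)\le (p^*)'h(u)
\qquad\text{for all } u\in\R^m,\ p\in\cS,
\end{equation}
and then $J_1=J_2=(p^*)'h(u^*)$. To obtain \eqref{saddle} it is enough to
find a number $v$ with
\begin{equation}\label{test}
\max_a h_a(u^*)\le v\le \inf_u\,(p^*)'h(u),
\end{equation}
since these inequalities force $(p^*)'h(u^*)=v$. The following lemma supplies
the right-hand inequality.

\begin{lemma}\label{lem}
Let $\cG\subseteq\cA$ be nonempty, let $h_i$, $i\in\cG$, be convex on $\R^m$,
and let $v\in\R$. If $\max_{i\in\cG}h_i(u)\ge v$ for all $u$, then some
$p^*\in\cS$ with support in $\cG$ satisfies $(p^*)'h(u)\ge v$ for all $u$.
\end{lemma}

\subsection{Existence of a saddle point}

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold, and let the functions $h_a$ be coercive for
every $(x,s)$. Then the one-stage game has a saddle point, so $J_1=J_2$ is
finite. Moreover, there is a closed ball $U(x)$, independent of $s$, which
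contains every optimal control and is such that restricting $u$ to $U(x)$
changes neither $J_1$ nor $J_2$.
\end{theorem}

\subsection{Sufficient conditions for randomized jamming}

We come to the main theorem.

\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold and fix $(x,s)$. Suppose that $u^*\in\R^m$ and a
nonempty set $\cG\subseteq\cA$ satisfy the following conditions:
\begin{enumerate}[(a)]
\item $h_i(u^*)=\max_{a\in\cA}h_a(u^*)$ for all $i\in\cG$;
\item for every $u$ there is $i\in\cG$ with $h_i(u)\ge h_i(u^*)$;
\item $u^*$ minimizes none of the functions $h_i$, $i\in\cG$.
\end{enumerate}
Then:
\begin{enumerate}[(i)]
\item The game has a saddle point $(u^*,p^*)$ in which $p^*$ is non-pure and
has its support in $\cG$.
\item If the payoff has the additive form \eqref{add}, the support can be
taken to be $\{a_-,a_+\}$, where $a_-$ and $a_+$ are actions in $\cG$ with
the smallest and the largest delivery probability.
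\end{enumerate}
\end{theorem}

Part~(i) contains \cite[Theorem~2]{UL17}. That theorem also assumes
coercivity, and in (b) it asks for strict inequality when $u\ne u^*$. The
proof of part~(i) applies to any vector $h$ of convex functions, so it gives
\cite[Lemma~1]{UL17} as well.

Part~(ii) can fail without additivity. Let $z_1,z_2,z_3$ be unit vectors in
$\R^2$ with zero sum, and let $\Sigma(x^+,u,a)=\|u-z_a\|^2$. Conditions
(a)--(c) hold with $u^*=0$ and $\cG=\{1,2,3\}$, and the value is~1. Since
$\min_u p'h(u)=1-\|\sum_a p_az_a\|^2$, only the uniform distribution is
optimal.

\subsection{Necessary and sufficient conditions for scalar controls}

\begin{theorem}\label{T3}
Let Assumption~\ref{A1} hold with $m=1$, and fix $(x,s)$. Let $a_1\ne a_2$,
and suppose that $h_{a_1}$ and $h_{a_2}$ have derivatives $d_1$ and $d_2$ at a
point $\bar u$. There is a saddle point $(\bar u,p^*)$ in which $p^*$ has
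support $\{a_1,a_2\}$ if and only if
\begin{equation}\label{tie}
h_{a_1}(\bar u)=h_{a_2}(\bar u)=\max_a h_a(\bar u)
\end{equation}
and either $d_1d_2<0$ or $d_1=d_2=0$.
\end{theorem}

Applied at points outside the finite exceptional set allowed
in~\cite{UL17}, this gives both parts of \cite[Theorem~3]{UL17}.

\section{Multistage ANC games with a linear plant}\label{sec.multi}

Now let $F_t(x,u)=A_tx+B_tu$, and consider the payoff \eqref{total}. The
players use closed-loop strategies: $u^t$ is a deterministic function of the
history before the moves at time $t$, and $p^t$ is a function of that history
and of $u^t$.

\begin{assumption}\label{A2}
The function $\sigma^T$ is convex and bounded below. For $t<T$, the function
$\sigma^t$ is jointly convex in $(x,u)$ and satisfies
$\sigma^t(x,u)\ge\alpha(\|u\|)$, where $\alpha$ is bounded below and
$\alpha(y)\to+\infty$ as $y\to\infty$.
\end{assumption}

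This follows from \cite[Assumption~4]{UL17}, where convexity in the two
arguments is read as joint convexity, as it is in the proof given there. The
uniform continuity in \cite[Assumption~5]{UL17} is not needed.

Starting from $V_T(x,s)=\sigma^T(x)-g^T(s)$, define a vector $W_t$ and a
scalar $V_t$ recursively by
\begin{align}
[W_t(x,s,u)]_a&=\sigma^t(x,u)-g^t(a,s)\notag\\
&\quad+\sum_{i\in\cF}P^t_{si}(a)\bigl[q^t_iV_{t+1}(A_tx+B_tu,i)
+(1-q^t_i)V_{t+1}(A_tx,i)\bigr],\label{W}\\
V_t(x,s)&=\inf_u\sup_p\,p'W_t(x,s,u).\label{V}
\end{align}

\begin{theorem}\label{T4}
Under Assumption~\ref{A2}, each $V_t(\cdot,s)$ is finite, convex and
continuous, and
\begin{equation}\label{Vdual}
V_t(x,s)=\sup_p\inf_u\,p'W_t(x,s,u),\qquad t<T.
\end{equation}
The outer extrema in \eqref{V} and \eqref{Vdual} are attained. Any feedback
laws $u_t^*(x,s)$ and $p_t^*(x,s)$ attaining them form a saddle point of the
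multistage game, whose value is $V_0(x^0,s^0)$.
\end{theorem}

\section{Discussion and conclusions}\label{sec.concl}

The randomized jamming theorem of~\cite{UL17} rests on a one-dimensional
fact. If a list of mixtures guarantees the jammer a given payoff, two of its
members can be replaced by a coin toss between them without losing the
guarantee. For an additive payoff a single toss is enough. It is made between
the least and the most reliable of the actions in $\cG$.

Theorem~\ref{T2}(i) also applies to each stage of the multistage game, with
$h=W_t(x,s,\cdot)$. Checking its conditions there requires knowledge of
$V_{t+1}$, for which we give no closed form. We do not claim part~(ii) in
that setting, because $V_{t+1}$ may depend on the new regime.

\section{Appendix}\label{sec.app}

\subsection{Proof of Lemma~\ref{lem}}\label{pf.lemma}

Call a convex combination of the $h_i$, $i\in\cG$, a \emph{mixture}. Take a
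shortest list $f_1,\ldots,f_k$ of mixtures with $\max_jf_j\ge v$ everywhere;
the $h_i$ themselves form one such list. We must show that $k=1$. Suppose
$k\ge2$, and for $\lambda\in[0,1]$ put
\[
S_\lambda=\{u:\ (1-\lambda)f_1(u)+\lambda f_2(u)<v,\quad
f_j(u)<v\ \text{ for } 3\le j\le k\}.
\]
This set is convex, and it is nonempty because no list of $k-1$ mixtures will
do. The continuous function $f_2-f_1$ has no zero on it, since at such a zero
every $f_j$ would be less than $v$. Hence $f_2-f_1$ has a single sign on
$S_\lambda$. A point of $S_\lambda$ lies in $S_\mu$ for all $\mu$ near
$\lambda$, so this sign is locally constant in $\lambda$, and thus constant
on $[0,1]$. But $f_1<v\le f_2$ on $S_0$, while $f_2<v\le f_1$ on $S_1$. This
is a contradiction.\hfill$\Box$

\subsection{Proof of Theorem~\ref{T2}}\label{pf.main}

(i) Let $v=\max_ah_a(u^*)$. By (a) and (b), $\max_{i\in\cG}h_i\ge v$
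everywhere. The vector $p^*$ of Lemma~\ref{lem} therefore satisfies
\eqref{test}, and $(u^*,p^*)$ is a saddle point. If $p^*$ were concentrated
on one $i\in\cG$, we would have $h_i\ge v=h_i(u^*)$ everywhere, contrary
to~(c).

(ii) By \eqref{h} and \eqref{add},
\[
h_i(u)-h_i(u^*)=\sigma^0(x,u)-\sigma^0(x,u^*)
+\theta_i\bigl[\sigma^1(F(x,u))-\sigma^1(F(x,u^*))\bigr].
\]
The right-hand side is affine in $\theta_i$, so its maximum over $i\in\cG$ is
attained at $a_-$ or $a_+$. Thus (a)--(c) still hold with $\{a_-,a_+\}$ in
place of $\cG$, and part~(i) applies.\hfill$\Box$

\subsection{Proof of Theorem~\ref{T1}}\label{pf.exist}

The function $\max_ah_a$ is continuous and coercive, so it attains its
minimum $v$ at some $u^*$. Lemma~\ref{lem} with $\cG=\cA$ gives a $p^*$
satisfying \eqref{test}.

By coercivity, there is a closed ball $U(x)$ about $0$ outside which
$h_a(u)>\max_jh_j(0)$ for all of the finitely many pairs $(a,s)$. A control
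outside $U(x)$ is then strictly worse than $0$, both against each $p$ and in
the worst case. This proves the remaining assertions.\hfill$\Box$

\subsection{Proof of Theorem~\ref{T3}}

Let $p^*$ have support $\{a_1,a_2\}$, and put $u^*=\bar u$ in \eqref{saddle}.
The left inequality holds for all $p$ exactly when \eqref{tie} holds. The
right inequality says that $\bar u$ minimizes the convex function $(p^*)'h$,
which is equivalent to $p^*_{a_1}d_1+p^*_{a_2}d_2=0$. This equation has a
solution in positive weights exactly when $d_1d_2<0$ or
$d_1=d_2=0$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{T4}}

Suppose that each $V_{t+1}(\cdot,i)$ is finite, convex and bounded below, as
is the case for $t+1=T$. By \eqref{W}, each component of $W_t$ is jointly
convex in $(x,u)$ and is at least $\alpha(\|u\|)$ minus a constant. The first
paragraph of Section~\ref{pf.exist} applies to $h=W_t(x,s,\cdot)$, and it
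gives \eqref{Vdual} and the attainment of both outer extrema. Consequently
$V_t(x,s)=\min_u\max_a[W_t(x,s,u)]_a$ is finite and bounded below. It is
convex in $x$, because at a convex combination of two states we may use the
same combination of their minimizing controls. Hence it is continuous, and
the backward induction is complete.

Now fix the initial state and a pair of strategies. Only finitely many
histories can occur, so all expectations are finite sums. Let
\[
M_t=\sum_{\tau<t}\bigl[\sigma^\tau(x^\tau,u^\tau)-g^\tau(a^\tau,s^\tau)\bigr]
+V_t(x^t,s^t).
\]
Then $M_0=V_0(x^0,s^0)$, and $M_T$ is the payoff \eqref{total}. By \eqref{W},
the conditional expectation of $M_{t+1}-M_t$ given the history at time $t$ is
\[
(p^t)'W_t(x^t,s^t,u^t)-V_t(x^t,s^t).
\]
This is nonpositive if the controller uses $u_t^*$, and nonnegative if the
jammer uses $p_t^*$. Summing over $t$ shows that the expected payoff is at
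most $V_0(x^0,s^0)$ when the controller follows $u^*$, and at least
$V_0(x^0,s^0)$ when the jammer follows $p^*$, whatever the opponent
does.\hfill$\Box$

\end{document}
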